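\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\tp}{\top}
\newcommand{\lmin}{\ell^{-}}
\newcommand{\lmax}{\ell^{+}}
\newcommand{\lbar}{\bar\ell}
\newcommand{\taub}{\bar\tau}

\title{Necessary and sufficient length-independent $L_2$-gain certificates
for chains of delayed neural modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

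\begin{document}
\maketitle

\begin{abstract}
A recent certificate of \.{I}\c{s}canl{\i} bounds the $L_2$ gain of chains
and even rings of delayed neural modules for all lengths at once, but it is
only sufficient. This paper gives a necessary and sufficient certificate for
the same model class. The activations are slope-restricted and may differ
between neurons, the delays have no rate bounds, the input acts on every
state, and the output is the full state. We prove that the worst-case gain of
open chains with at most $m$ modules determines the worst-case gain of all
chains and even rings, with an explicit and sharp error of order $m^{-2}$ in
the inverse squared gain. The gain therefore either stays bounded or grows at
least linearly with $m$. Sampling in time then yields a hierarchy of linear
matrix inequalities that certifies a number $\gamma$ if and only if the
worst-case gain over all lengths is smaller than $\gamma$. The required level
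depends on the data and on $\gamma$, but not on the length. A certificate
exists for some $\gamma$ exactly when the class is exponentially stable with
constants independent of the length, and it implies that disturbances decay
exponentially along the chain. Two analytical examples show that the earlier
certificate can underestimate the admissible coupling by arbitrarily large
factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A chain built from repeated neural modules can be stable at each length and
still amplify disturbances more and more as modules are added. A useful
guarantee must therefore hold with constants that do not depend on the
length. This paper studies such guarantees for the model of
\cite{iscanli}. Modules of two types alternate along an open chain or a ring,
the activations are known only through bounds on their slopes, and the local
feedback and the neighbour coupling are delayed by unknown bounded continuous
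functions of time.

The main theorem of \cite{iscanli} certifies asymptotic stability and one
$L_2$-gain bound for all these networks by a linear matrix inequality (LMI)
on two modules. It rests on a particular Lyapunov--Krasovskii functional
(LKF), whose variables are block diagonal and repeat along the chain. Once
the functional and this structure are fixed, the reduction of the stability
test to two modules loses only a margin \cite[Lemma~4]{iscanli}. The two
choices themselves can be costly. In the numerical study of \cite{iscanli},
the certified coupling is between 22\% and 92\% of an outer bound, and
infeasibility of the LMI allows no conclusion about the networks. The other
size-independent criteria for nonlinear networks that we know of are likewise
sufficient conditions (Section~\ref{ssec:rw-all}).

This paper removes both choices. Its starting point is that the slope class
is invariant under the rescaling $g\mapsto\rho g(\cdot/\rho)$. If a
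trajectory of a long network is multiplied by a spatial window, the result is
an exact trajectory of a short open chain of the same class, with a slightly
changed input. Averaging over the position of the window transfers any
sufficiently good gain bound from short chains to all chains and rings,
whichever method proved it. A window in time, together with interpolation of
the activations and averaging of the delays, then reduces the short chains to
polynomial inequalities on compact sets. Both reductions come with two-sided
error bounds, so nothing is lost in the limit.

We obtain three results for the class of \cite{iscanli}, in which the
activations may differ between neurons and the gain is measured from an input
on every state to the full state.
\begin{enumerate}
\item A transfer inequality between the worst-case gain $\gamma_m$ of open
chains with at most $m$ modules and the worst-case gain $\gamma_\infty$ of
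the whole family (Theorem~\ref{thm:transfer}). Its error term cannot be
reduced by a constant factor (Proposition~\ref{prop:sharp}). For delays
common to all modules, it turns the LKF of \cite{iscanli} with unrestricted
variables into a test for all lengths, which succeeds whenever the main
theorem of \cite{iscanli} does (Corollary~\ref{cor:lkf}).
\item An LMI certificate that exists if and only if $\gamma_\infty<\gamma$
and that can be chosen rational for rational data
(Theorem~\ref{thm:main}). Its existence for some $\gamma$ is equivalent to
length-independent exponential stability in any one $\ell^p$ norm. It implies
exponential decay in time and space, and hence length-independent
input-to-state stability in the maximum norm.
\item Two separations from \cite{iscanli} by unbounded factors in the
coupling strength. One is caused by the block-diagonal variables and occurs
for narrow sectors and short delays (Proposition~\ref{prop:local}). The other
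is caused by the functional and occurs for the data of \cite{iscanli} at long
delays (Proposition~\ref{prop:long}).
\end{enumerate}
Exactness has a price in size. Our conditions do not grow with the network,
but they depend on the data and on the accuracy, and we do not bound the
polynomial degree in Theorem~\ref{thm:main}. That theorem is a completeness
result, and Corollary~\ref{cor:lkf} is the form intended for computation. No
semidefinite program was solved for this paper.

Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:problem} fixes the model. The certificates are developed in
Section~\ref{sec:method} and compared with \cite{iscanli} in
Section~\ref{sec:results}. Section~\ref{sec:conclusion} closes the paper, and
the longer proofs are collected in the Appendix.

\section{Related work}
\label{sec:related}

\subsection{Certificates for all lengths}
\label{ssec:rw-all}
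Linear spatially invariant systems decouple under the spatial Fourier
transform \cite{bamieh}, and LMIs on one subsystem bound their induced norms
\cite{dandrea}. Under a reversibility assumption, such results carry over to
finite strings with boundary conditions \cite{langbort}. For nonlinear
networks, size-independent estimates follow from small-gain conditions
\cite{kawan}, from contraction conditions that allow delays \cite{xie}, and
from trajectory or Lyapunov estimates on one component of a bidirectional
string \cite{karafyllis}. Vector Lyapunov--Razumikhin certificates for
delayed networks can be reused in larger networks with the same local
structure \cite{zhou}. These nonlinear criteria and the one in \cite{iscanli}
assemble a guarantee from functions or gains of single subsystems. Our
certificate assumes no such decomposition.

\subsection{Localization and finite-size criteria}
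\label{ssec:rw-local}
Knabe \cite{knabe} showed that a sufficiently large spectral gap of one
finite piece of a frustration-free spin chain implies a gap at all large
sizes. Weighted windows lower his threshold \cite{gosset}.
Theorem~\ref{thm:transfer} has the same logical form. Its closest technical
predecessor is the localization of the lower norm of linear band operators
\cite{lindner,ccl1,ccl2}. The sine window and the factor
$2\sin(\pi/(2m+2))$ are taken from the work of Chandler-Wilde, Chonchaiya and
Lindner \cite{ccl1,ccl2}, and the cancellation of first-order terms is that
of the IMS localization formula \cite{cycon}. What we add is the passage to
nonlinear uncertain systems with rate-free delays. The decay estimates adapt
the integral argument of Datko \cite{datko} and the exponential weights of
Combes and Thomas \cite{combes}.

\subsection{Interpolation and sums of squares}
\label{ssec:rw-sos}
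Interpolation conditions replace an unknown function by finitely many
inequalities on its samples. They underlie exact performance estimation over
finite horizons \cite{taylor} and lifted sufficient tests for absolute
stability \cite{vanscoy}. The O'Shea--Zames--Falb test is exact for a lifted
interconnection \cite{kharitenko}, which differs from the original one. We
keep the activations scalar and certify the resulting nonconvex problem by
the sum-of-squares hierarchy \cite{putinar,lasserre}, in the rational form
due to Powers \cite{powers}. Our averaging of the delays is an instance of
relaxed controls \cite{warga}.

\section{Problem formulation}
\label{sec:problem}
\emph{Notation:} For $x=\col(x^{(1)},\dots,x^{(N)})$, $|x|_p$ is the $\ell^p$
norm of the Euclidean norms of the blocks, and $|x|=|x|_2$. The norm of
$L_2[0,T]$ is $\|\cdot\|_T$. For a matrix, $\|\cdot\|$ is the spectral norm,
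$\spr$ the spectral radius and $\abs$ the entrywise absolute value. We set
$1/\infty=0$.

\subsection{The model class}
\label{ssec:model}
A network has $N$ modules with $d$ states each, $n=dN$, and two module types
alternate along it. Its state obeys
\begin{equation}
\label{eq:model}
\dot y(t)=f(t,y)+w(t),\qquad
f(t,y)=-Dy(t)+Ag(y(t))+\sum_{k=1}^{2}B_kg(y_{[k]}(t)),
\end{equation}
where $y_{[k]}^{(i)}(t)=y^{(i)}(t-\tau_k^{(i)}(t))$ and $g$ acts entrywise.
The matrices $D$, $A$ and $B_1$ are block diagonal. Their blocks $D^{(i)}$,
$A^{(i)}$ and $B_1^{(i)}$ depend only on the type of module $i$, and $D$ is
diagonal and positive definite. For each neighbour pair $(i,i+1)$, the matrix
$B_2$ has the block $F_f$ at $(i,i+1)$ and the block $F_b$ at $(i+1,i)$, and
it is zero elsewhere. In a ring, indices are taken modulo $N$. The family
$\Nc$ contains the open chains with $N\ge1$ and either first type and the
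rings with even $N\ge4$. We make the following assumptions.

\emph{(H1)} Each of the $n$ scalar activations vanishes at $0$ and has all
its difference quotients in $[\lmin,\lmax]$, where $\lmin<\lmax$. Different
neurons may have different activations.

\emph{(H2)} The delays $\tau_k^{(i)}:[0,\infty)\to[0,\taub_k]$ are
continuous.

\emph{(H3)} The history of $y$ on $[-h,0]$ is continuous, where
$h=\max\{\taub_1,\taub_2\}$.

The delays are either \emph{common}, that is, independent of $i$, or
\emph{module-wise}, as in \cite[Remark~2]{iscanli}. One convention is fixed
throughout, and a result holds for both unless it says otherwise. A
\emph{member} is a network in $\Nc$ together with activations and delays that
satisfy (H1) and (H2). Shifting the time origin forward maps members to
members.

With $\lbar=\max\{|\lmin|,|\lmax|\}$ and maxima over the two types, put
\begin{gather*}
a=\max_i\bigl(\|D^{(i)}\|+\lbar\|A^{(i)}\|\bigr),\qquad
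b_1=\lbar\max_i\|B_1^{(i)}\|,\qquad b_2=\lbar(\|F_f\|+\|F_b\|),\\
b=b_1+b_2,\qquad L=a+b .
\end{gather*}
The envelope $y^*(t)\in\R^N$ has the entries
$y_i^*(t)=\max_{t-h\le s\le t}|y^{(i)}(s)|$. For $e=y-\tilde y$ and
$1\le p\le\infty$, (H1) gives
\begin{equation}
\label{eq:lip}
|f(t,y)-f(t,\tilde y)|_p\le a|e(t)|_p+b|e^*(t)|_p .
\end{equation}
Solutions therefore exist globally and are unique for locally integrable
inputs. Since $e_i^*(t)\le e_i^*(s)+\int_s^t|\dot e^{(i)}|$, Gronwall's
inequality shows that two solutions of one member with the inputs $w$ and
$\tilde w$ satisfy
\begin{equation}
\label{eq:gronwall}
|e^*(t)|_p\le \mathrm e^{L(t-s)}
\Bigl(|e^*(s)|_p+\int_s^t|w-\tilde w|_p\Bigr),\qquad t\ge s\ge0 .
\end{equation}

Let $\gamma_\infty\in(0,\infty]$ be the supremum, over all members, of the
$L_2$ gain from $w$ to $y$ for zero history. Let $\gamma_m$ be the same
supremum over the members on open chains with at most $m$ modules, and write
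$\mu_m=1/\gamma_m$ and $\mu_\infty=1/\gamma_\infty$. A \emph{trajectory} is
an absolutely continuous $y:(-\infty,T]\to\R^n$ that vanishes on
$(-\infty,0]$ and has $\dot y\in L_2[0,T]$. For a given member, it is the
response to its \emph{input} $w=\dot y-f(\cdot,y)$. By causality,
\begin{equation}
\label{eq:mu}
\mu_m=\inf\frac{\|w\|_T}{\|y\|_T},\qquad 1\le m\le\infty,
\end{equation}
where the infimum runs over the respective members, all $T>0$ and all nonzero
trajectories. We seek finite conditions, independent of $N$, that can be
satisfied if and only if $\gamma_\infty<\gamma$.

\subsection{The cell certificate}
\label{ssec:cell}
We state the results of \cite{iscanli} that serve for comparison. Let $\xi$
stack the nine state vectors $y_0$, $y_k$, $\bar y_k$, $\omega_k$,
$\bar\omega_k$ ($k=1,2$) and the three activation vectors $g_0,g_1,g_2$, all
in $\R^n$. Set
\begin{gather*}
v=-Dy_0+Ag_0+B_1g_1+B_2g_2+w,\qquad
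\mathcal S(y,g;T)=(g-\lmin y)^{\tp}T(\lmax y-g),\\
\varphi_k=\col(y_0-y_k,\;y_0+y_k-2\omega_k,\;y_k-\bar y_k,\;
y_k+\bar y_k-2\bar\omega_k).
\end{gather*}
The derivative of the LKF of \cite{iscanli} is bounded by the quadratic form
\begin{equation}
\label{eq:Q}
\begin{aligned}
Q(\xi,w)={}&2(Py_0+\Pi g_0)^{\tp}v
+\sum_{k=1}^2\bigl(\taub_k^2v^{\tp}R_kv+y_0^{\tp}S_ky_0
-\bar y_k^{\tp}S_k\bar y_k-\varphi_k^{\tp}\Rc_k\varphi_k\bigr)\\
&+\sum_{j=0}^2\mathcal S(y_j,g_j;T_j)
+\sum_{0\le j<l\le2}\mathcal S(y_j-y_l,g_j-g_l;T_{jl}),
\end{aligned}
\end{equation}
where $\Rc_k=\bigl[\begin{smallmatrix}\hat R_k&X_k\\X_k^{\tp}&\hat
R_k\end{smallmatrix}\bigr]$ and $\hat R_k=\diag(R_k,3R_k)$. We call the
variables \emph{admissible} if $\Pi$, $T_j$ and $T_{jl}$ are diagonal and
nonnegative, $S_k,R_k,\Rc_k\succeq0$, $P=P^{\tp}$ and $P+\lmin\Pi\succ0$. By
\cite[Theorem~1]{iscanli}, a network with common delays has gain at most
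$\gamma_0$ if, for some admissible variables,
\begin{equation}
\label{eq:lkf}
Q(\xi,w)+|y_0|^2-\gamma_0^2|w|^2\quad\text{is negative definite.}
\end{equation}

The main theorem \cite[Theorem~2]{iscanli}, which we call the \emph{cell
certificate}, uses admissible variables that are \emph{tiled}: they are block
diagonal over the modules, with blocks that depend only on the type. Its
stability LMI implies $Q(\xi,0)\le-|\xi|^2$ on every network in $\Nc$. Its
gain LMI implies
$Q(\xi,w)+|y_0|^2-\gamma^2|w|^2\le-2\epsilon(|\xi|^2+|w|^2)$ on every network
in $\Nc$, with one $\epsilon>0$.

\section{Methodology}
\label{sec:method}

\subsection{Transfer from short chains}
\label{ssec:transfer}
A delay without a rate bound need not define a bounded operator on $L_2$. The
first lemma bounds the delayed signals along trajectories instead. For
$\mu\ge0$, define the continuous nondecreasing functions
\begin{equation}
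\label{eq:K}
K(\mu)=\frac{hb}{2}+\sqrt{\frac{h^2b^2}{4}+1+h(a+\mu)},\quad
\Lambda(\mu)=a+bK(\mu)+\mu,\quad \beta(\mu)=b_2K(\mu).
\end{equation}

\begin{lemma}
\label{lem:envelope}
If a trajectory and its input satisfy $\|y\|_T\le E$ and $\|w\|_T\le\mu E$,
then $\|y^*\|_T\le K(\mu)E$ and $\|\dot y\|_T\le\Lambda(\mu)E$. This also
holds for measurable delays with values in $[0,\taub_k]$.
\end{lemma}

Write $f_+^{(i)}=F_f\,g(y_{[2]})^{(i+1)}$ and
$f_-^{(i)}=F_b\,g(y_{[2]})^{(i-1)}$ for the signals that module $i$ receives
from its neighbours. The signal of a missing neighbour is zero.

\begin{lemma}
\label{lem:scale}
Let $y$ be a solution of a member with input $w$. Let $\rho_i\ge0$ be
constants such that the modules with $\rho_i>0$ form a network in $\Nc$. Then
$\hat y^{(i)}=\rho_iy^{(i)}$ is a solution of a member on that network, with
the input
\begin{equation}
\label{eq:what}
\hat w^{(i)}=\rho_iw^{(i)}+(\rho_i-\rho_{i+1})f_+^{(i)}
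+(\rho_i-\rho_{i-1})f_-^{(i)} .
\end{equation}
The same is true if a solution on a ring is first extended periodically to
all $i\in\Z$.
\end{lemma}

\begin{proof}
Keep the delays, and replace each activation $g_l$ of module $i$ by
$\rho_ig_l(\cdot/\rho_i)$, which again satisfies (H1). Every signal that
module $i$ emits is then multiplied by $\rho_i$. Module $i$ thus receives
$\rho_{i+1}f_+^{(i)}+\rho_{i-1}f_-^{(i)}$, and comparison with $\rho_i$ times
its original equation gives \eqref{eq:what}.
\end{proof}

For $m\ge1$, set
\begin{equation}
\label{eq:Phi}
\sigma_m=2\sin\frac{\pi}{2m+2},\qquad
\Phi_m(\mu)=\sqrt{\mu^2+\sigma_m^2\,\beta(\mu)\bigl(\mu+\beta(\mu)\bigr)} .
\end{equation}
The function $\Phi_m$ is continuous and increasing. Since
$\sigma_m<\pi/(m+1)$, we have $\Phi_m(\mu)\to\mu$ as $m\to\infty$.

\begin{theorem}
\label{thm:transfer}
For the class defined by (H1) and (H2) and every $m\ge1$,
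\begin{equation}
\label{eq:transfer}
\mu_\infty\le\mu_m\le\Phi_m(\mu_\infty).
\end{equation}
In particular, $\mu_m>\Phi_m(1/\gamma)$ implies $\gamma_\infty<\gamma$.
Moreover, either $\gamma_\infty<\infty$ and
$\gamma_\infty-\gamma_m=O(m^{-2})$, or $1/\gamma_m\le\beta(0)\sigma_m$ for
all $m$.
\end{theorem}

Thus $\gamma_m$ cannot tend to infinity more slowly than linearly. Also
$\gamma_\infty=\sup_m\gamma_m$, so the rings never have a larger worst-case
gain than the family of open chains.

\subsection{Sampled certificate for short chains}
\label{ssec:sampled}
Fix a step $\delta>0$, a horizon $J\ge1$ and an open chain with at most $m$
modules, and let $H_k=\lfloor\taub_k/\delta\rfloor$. A \emph{sample} consists
of vectors $x_j,u_j\in\R^n$ and scalar weights $\theta^{(i)}_{kjq}$, where
$1\le j\le J$, $k=1,2$ and $0\le q\le H_k$. We put $x_j=u_j=0$ for $j\le0$.
For common delays, all modules share one set of weights. A sample must
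satisfy
\begin{equation}
\label{eq:sample}
(\Delta u-\lmin\Delta x)(\lmax\Delta x-\Delta u)\ge0,\qquad
\theta^{(i)}_{kjq}\ge0,\qquad \sum_{q=0}^{H_k}\theta^{(i)}_{kjq}=1 .
\end{equation}
The first condition is imposed entrywise on $\Delta x=x_j-x_{j'}$ and
$\Delta u=u_j-u_{j'}$ for all $0\le j'<j\le J$. A weight stands for the
fraction of step $j$ during which the delay lies in
$[q\delta,(q+1)\delta)$. With $\Theta_{kjq}=\diag(\theta^{(i)}_{kjq}I_d)$,
the \emph{residual} of the sample is
\begin{equation}
\label{eq:residual}
v_j=\frac{x_j-x_{j-1}}{\delta}+Dx_j-Au_j
-\sum_{k=1}^2B_k\sum_{q=0}^{H_k}\Theta_{kjq}u_{j-q},\qquad 1\le j\le J .
\end{equation}
Write $|x|^2=\sum_j|x_j|^2$ and $|v|^2=\sum_j|v_j|^2$. Let $\mu_{m,\delta,J}$
be the minimum of $|v|$ over the samples with $|x|=1$ on the $2m$ open chains
with at most $m$ modules. With $\eta=\sqrt{2\delta(h+\delta)}$, define the
nondecreasing function
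\begin{equation}
\label{eq:Psi}
\Psi_{\delta,J}(\mu)=\frac{\mu+L\eta\Lambda(\mu)}{1-\delta\Lambda(\mu)}
+\frac{1+bh}{\delta\sqrt J}
\end{equation}
for $\delta\Lambda(\mu)<1$, and $\Psi_{\delta,J}(\mu)=\infty$ otherwise.

\begin{lemma}
\label{lem:sample}
For all $m,J\ge1$ and $\delta>0$,
\begin{equation}
\label{eq:twosided}
\frac{\mu_m-L\eta\Lambda(\mu_m)}{1+\delta\Lambda(\mu_m)}
\le\mu_{m,\delta,J}\le\Psi_{\delta,J}(\mu_m).
\end{equation}
\end{lemma}

Let $\zeta$ collect the variables $(x,u,\theta)$ of one chain. Write
\eqref{eq:sample}, $|x|^2=1$ and $|\zeta|^2\le\lceil1+\lbar^2\rceil+2mJ$ as
polynomial inequalities $c_l(\zeta)\ge0$, $l\ge1$, with two inequalities for
each equation, and put $c_0=1$. The bound on $|\zeta|^2$ follows from the
other constraints. Let $Z_r(\zeta)$ be the vector of monomials of degree at
most $r$. For fixed $\lambda$, comparison of coefficients in
\begin{equation}
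\label{eq:sos}
|v(\zeta)|^2-\lambda^2=\sum_{l\ge0}c_l(\zeta)\,
Z_r(\zeta)^{\tp}G_lZ_r(\zeta),\qquad G_l\succeq0,
\end{equation}
gives an LMI problem in the matrices $G_l$. A \emph{certificate for}
$\gamma\in(0,\infty)$ consists of positive integers $m,J,r$, positive
rationals $\delta,\lambda$ with
\begin{equation}
\label{eq:scalar}
\lambda>\Psi_{\delta,J}\bigl(\Phi_m(1/\gamma)\bigr),
\end{equation}
and a solution of \eqref{eq:sos} for each of the $2m$ chains.

\subsection{Exact size-uniform certificate}
\label{ssec:main}
In the main theorem, $\dist(i,j)$ is the distance between two modules in the
chain or ring.

\begin{theorem}
\label{thm:main}
Consider the class defined by (H1)--(H3).

(a) A certificate for $\gamma$ exists if and only if $\gamma_\infty<\gamma$.
If the module data, the coupling blocks and $\ell^\pm$ are rational, then the
matrices $G_l$ can be chosen rational.

(b) The following statements are equivalent.
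\begin{enumerate}
\item[(i)] A certificate exists for some $\gamma$.
\item[(ii)] $\gamma_\infty<\infty$.
\item[(iii)] $1/\gamma_m>\beta(0)\sigma_m$ for some $m$.
\item[(iv)] For some $p\in[1,\infty]$ there are $C,\alpha>0$ such that
$|y^*(t)|_p\le C\mathrm e^{-\alpha t}|y^*(0)|_p$ for $w=0$, every member,
every history and all $t\ge0$.
\item[(v)] There are $C,\alpha,\nu>0$ such that, for every member, history
and locally integrable input, every module $i$ and all $t\ge0$,
\begin{equation}
\label{eq:kernel}
y_i^*(t)\le C\sum_{j=1}^N\mathrm e^{-\nu\dist(i,j)}
\Bigl(\mathrm e^{-\alpha t}y_j^*(0)
+\int_0^t\mathrm e^{-\alpha(t-s)}|w^{(j)}(s)|\,ds\Bigr).
\end{equation}
\end{enumerate}
In that case, (iv) holds for every $p$. For all $p,p'\in[1,\infty]$, the
zero-history gain of every member in $L_{p'}([0,\infty);\ell^p)$ is at most
$C\coth(\nu/2)/\alpha$, with the constants of (v).
\end{theorem}

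\begin{remark}
\label{rem:input}
Constant inputs can be treated along the lines of
\cite[Remark~1]{iscanli}, now with exponential convergence. Let
$\Gamma(z)=-Dz+(A+B_1+B_2)g(z)$. The activations $g(\cdot+z')-g(z')$ satisfy
(H1). For them, the trajectory $y(t)=\min\{t,1\}(z-z')$, $t\ge0$, has the
input $\Gamma(z')-\Gamma(z)$ for $t>1+h$. Letting $T\to\infty$ in
\eqref{eq:mu} gives $|\Gamma(z)-\Gamma(z')|\ge\mu_\infty|z-z'|$. If
$\gamma_\infty<\infty$, then $\Gamma$ is injective and proper, hence
bijective by invariance of domain. Each constant input thus has exactly one
equilibrium, and (iv) applies to the deviation from it.
\end{remark}

\begin{remark}
\label{rem:size}
The trajectory of Remark~\ref{rem:input} on one module shows
$\mu_m\le\mu_1\le L$. Hence \eqref{eq:transfer} and \eqref{eq:twosided} bound
$|\mu_{m,\delta,J}-\mu_\infty|$ in terms of $m$, $\delta$, $J$ and the data
alone. The number $\mu_{m,\delta,J}$ is the value of a semialgebraic problem,
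so $1/\gamma_\infty$ is computable to any prescribed accuracy when all data
are rational. For fixed data with $\gamma_\infty<\infty$ and
$\varepsilon=\mu_\infty-1/\gamma\downarrow0$, the same bounds show that
$m=O(\varepsilon^{-1/2})$, $1/\delta=O(\varepsilon^{-2})$ and
$J=O(\varepsilon^{-6})$ suffice for a certificate.
\end{remark}

\begin{remark}
\label{rem:fixed}
Necessity refers to the whole class (H1). For networks in which every neuron
has one prescribed activation from that class, a certificate remains
sufficient, but we do not claim that it is necessary.
\end{remark}

\subsection{Unrestricted LKF variables and certified regions}
\label{ssec:cor}
Theorem~\ref{thm:transfer} accepts a bound on $\gamma_m$ from any source.
With \eqref{eq:lkf}, it gives a test that needs neither sampling nor sums of
squares.

\begin{corollary}
\label{cor:lkf}
Let the delays be common, and let $\gamma_0\Phi_m(1/\gamma)<1$ with
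$\gamma_0>0$. If \eqref{eq:lkf} holds on each open chain with at most $m$
modules, with arbitrary admissible variables for each chain, then
$\gamma_\infty<\gamma$ and \eqref{eq:kernel} holds. If $\lmin\le0\le\lmax$,
it suffices that \eqref{eq:lkf} holds on one open chain with $m+1$ modules.

If the gain LMI of the cell certificate holds for $\gamma$, these conditions
can be met with the same $\gamma$. If its stability LMI holds, they can be
met with some $\gamma$.
\end{corollary}

\begin{proof}
We have $\mu_m\ge1/\gamma_0>\Phi_m(1/\gamma)$, so
Theorems~\ref{thm:transfer} and~\ref{thm:main} apply. A chain with $m+1$
modules contains every chain with at most $m$ modules. If zero lies in the
sector, give the remaining modules zero activations and zero input. The
shorter chain then evolves as it would alone, so its gain is at most
$\gamma_0$.

The gain LMI of the cell certificate forces $\gamma^2\ge2\epsilon$ (take
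$\xi=0$) and gives \eqref{eq:lkf} on all chains with
$\gamma_0^2=\gamma^2-\epsilon$. The stability LMI gives
$Q(\xi,w)\le-|\xi|^2+c(|\xi||w|+|w|^2)$, where $c$ is independent of the
network because the variables are tiled. Doubling the variables yields
\eqref{eq:lkf} for $\gamma_0^2>c^2+2c$, and we pick $\gamma>\gamma_0$. In
both cases $\gamma_0\Phi_m(1/\gamma)<1$ for large $m$.
\end{proof}

The last step also shows that if \eqref{eq:lkf} is solvable for each length
separately with one $\gamma_0$, then Corollary~\ref{cor:lkf} certifies every
$\gamma>\gamma_0$. Up to an arbitrarily small margin, certifying all lengths
at once therefore costs nothing in the gain bound.

\begin{corollary}
\label{cor:region}
Let $\gamma_\infty\le\gamma$, and change the coupling blocks by $\Delta F_f$
and $\Delta F_b$ with
\[
\varepsilon:=\gamma\lbar K(1/\gamma)
\bigl(\|\Delta F_f\|+\|\Delta F_b\|\bigr)<1 .
\]
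Then the changed family has gain at most $\gamma/(1-\varepsilon)$. For
couplings $(\kappa\hat F_f,\kappa\hat F_b)$, the set of all $\kappa$ with
$\gamma_\infty<\infty$ is therefore open, and finitely many certificates
cover any compact part of it, also for all smaller delay bounds.
\end{corollary}

\begin{proof}
A trajectory of the changed network with input $w$ is a trajectory of the
original one with input $\hat w=w+\Delta B_2\,g(y_{[2]})$.
Lemma~\ref{lem:envelope} with $\mu=1/\gamma$ and $E=\gamma\|\hat w\|_T$ gives
$\|\hat w\|_T\le\|w\|_T+\varepsilon\|\hat w\|_T$, which proves the bound. By
Theorem~\ref{thm:main}(a), each $\kappa$ in the set thus has a certificate
that covers a neighbourhood of it. Smaller delay bounds define a subclass.
\end{proof}

\section{Analytical results}
\label{sec:results}

\subsection{Tightness of the transfer inequality}
\label{ssec:sharp}

\begin{proposition}
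\label{prop:sharp}
Let $D=I$, $A=B_1=0$, $h=0$ and $[\lmin,\lmax]=[0,1]$, and let $m\ge1$.

(a) If $F_f=F_b=\kappa I$ with $0<\kappa<1/2$, then
$\mu_m^2-\mu_\infty^2\ge(1-2\kappa)\bigl(\Phi_m(\mu_\infty)^2-\mu_\infty^2\bigr)>0$.

(b) If $F_f=0$ and $F_b=I$, then $\gamma_\infty=\infty$ although
$\mu_m=2\sin\frac{\pi}{4m+2}>\frac12\beta(0)\sigma_m$.
\end{proposition}

Letting $\kappa\to0$ in (a) shows that, for every $m$, the number
$\sigma_m^2$ in \eqref{eq:Phi} cannot be replaced by a smaller one. By (b),
linear growth of $\gamma_m$ occurs, and the threshold in
Theorem~\ref{thm:main}(b)(iii) is optimal within a factor of two.

\subsection{Strong coupling}
\label{ssec:strong}
The next example isolates the loss caused by tiled variables. For
$\Omega\ge4$ and $\kappa\ge0$, let both types have the data
\begin{equation}
\label{eq:osc}
D^{(i)}=I_2,\quad
A^{(i)}=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},\quad B_1=0,\quad
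F_f=F_b=\begin{bmatrix}0&0\\\kappa&0\end{bmatrix},\quad
\ell^\pm=1\pm\frac1{12\Omega}.
\end{equation}

\begin{proposition}
\label{prop:local}
Consider \eqref{eq:osc} with common delays.

(a) For $\kappa\ge1$, both LMIs of the cell certificate are infeasible, for
all delay bounds and all $\gamma$.

(b) There are $m$ and $h_0>0$, depending on $\Omega$, such that
Corollary~\ref{cor:lkf} certifies $\gamma_\infty<4$ for every
$\kappa\in[0,\Omega/4]$ and all $\taub_1,\taub_2\le h_0$.
\end{proposition}

The certified coupling thus grows by a factor of at least $\Omega/4$, with
the same functional. The M-matrix condition \eqref{eq:mmatrix} below does not
help here. It fails for every $\kappa$, because $\lbar\Omega>1$.

\subsection{Long delays and the reference data}
\label{ssec:long}
Unrestricted variables do not remove the loss caused by the functional.

\begin{proposition}
\label{prop:long}
(a) Suppose that a positive vector $z$, whose blocks depend only on the type,
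satisfies the entrywise inequality
\begin{equation}
\label{eq:mmatrix}
\lbar\,(\abs A+\abs B_1+\abs B_2)\,z<Dz
\end{equation}
on the ring with four modules. Then, for any delay bounds, a certificate
exists for some $\gamma$.

(b) If $\taub_2\lbar\spr(B_2)\ge2$ for a network, then no admissible
variables make $Q(\cdot,0)$ negative definite on that network.
\end{proposition}

Condition \eqref{eq:mmatrix} is the known delay-independent M-matrix test
\cite{zhang}, and (a) says that Theorem~\ref{thm:main} contains it. Take the
data of \cite[Section~5.1]{iscanli}, where $\lbar=1.1$,
$(\taub_1,\taub_2)=(s/4,s/2)$ and
$(F_f,F_b)=(\kappa\hat G,-\kappa\hat G^{\tp})$ with $0.44<\|\hat G\|<0.444$.
There \eqref{eq:mmatrix} holds for $\kappa$ below a constant $\kappa_M>0$,
reported as $0.328$. The matrix $B_2$ is skew-symmetric, so
$\spr(B_2)=\|B_2\|\ge0.44\kappa$ for $N\ge2$. By (b), the functional fails at
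every length $N\ge2$ once $\kappa\ge9/s$. The coupling that it certifies
tends to zero as $s\to\infty$, whereas Theorem~\ref{thm:main} covers
$[0,\kappa_M)$ for every $s$.

The transfer constants are moderate for these data. At $\kappa=s=1$ one has
$h=1/2$, $a<1.57$, $b_1<0.29$ and $b_2<0.98$. The exactly verified bound
$\gamma_\infty\le2.196$ of \cite{iscanli} gives $\mu_\infty>0.455$. The ratio
$\Phi_m(\mu)/\mu$ decreases in $\mu$, and $\beta(0.455)<1.75$. Hence
\eqref{eq:transfer} yields
\[
\gamma_{100}\le\gamma_\infty\le1.01\,\gamma_{100}.
\]
No chain or ring of any length can exceed the worst-case gain of the open
chains with at most $100$ modules by more than 1\%.

\section{Conclusion}
\label{sec:conclusion}
For chains and even rings of delayed neural modules with neuron-dependent
slope-restricted activations, every strict bound on the worst-case
input-to-state $L_2$ gain over all lengths has a finite LMI certificate. The
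same certificates characterize length-independent exponential stability and
imply exponential decay of disturbances along the chain. The transfer from
short chains has an optimal constant and does not depend on how those chains
are analysed, so better gain criteria for single networks carry over to all
lengths.

Two questions remain open here. We have no useful bound on the degree in
\eqref{eq:sos}. We have also not determined whether every member can be
asymptotically stable while $\gamma_\infty=\infty$, and our necessity
statements concern stability with uniform constants only.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Let $s\in[t-h,t]$. Integrating the derivative of $|y^{(i)}|^2$ from each end
of this interval to $s$ and adding the results gives
\[
2|y^{(i)}(s)|^2\le|y^{(i)}(t)|^2+|y^{(i)}(t-h)|^2
+2\int_{t-h}^t|y^{(i)}|\,|\dot y^{(i)}| .
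\]
Maximize over $s$, sum over $i$ and integrate over $[0,T]$. Since the history
is zero,
\[
\|y^*\|_T^2\le\|y\|_T^2+h\|y\|_T\|\dot y\|_T .
\]
By \eqref{eq:lip}, $\|\dot y\|_T\le(a+\mu)E+b\|y^*\|_T$. We may assume $E>0$.
Then $k=\|y^*\|_T/E$ satisfies $k^2\le1+h(a+\mu+bk)$, so $k\le K(\mu)$. Both
bounds follow, and continuity of the delays was not used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
The first inequality holds by definition. For the second, let
\[
\chi_j=\sqrt{\frac{2}{m+1}}\,\sin\frac{\pi j}{m+1}\quad(1\le j\le m),\qquad
\chi_j=0\quad\text{for all other }j\in\Z .
\]
Then $\sum_j\chi_j^2=1$, and $\chi_{j-1}+\chi_{j+1}=(2-\sigma_m^2)\chi_j$ for
$1\le j\le m$. Hence $\sum_j\chi_j\chi_{j\pm1}=1-\sigma_m^2/2$, and
\begin{equation}
\label{eq:window}
\sum_{j\in\Z}\chi_j(\chi_j-\chi_{j\pm1})=\frac{\sigma_m^2}{2},\qquad
\sum_{j\in\Z}(\chi_j-\chi_{j\pm1})^2=\sigma_m^2 .
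\end{equation}

Take a nonzero trajectory of any member, and put $\mu=\|w\|_T/\|y\|_T$. Apply
Lemma~\ref{lem:scale} with $\rho_i=\chi_{i-s}$. For an open chain, use
$s=1-m,\dots,N-1$. For a ring, use the periodic extension and
$s=0,\dots,N-1$. The types alternate in this extension because $N$ is even,
and $m>N$ is allowed. Each $s$ gives a trajectory $\hat y_s$, with input
$\hat w_s$, of a member on an open chain with at most $m$ modules. Therefore
$\mu_m\|\hat y_s\|_T\le\|\hat w_s\|_T$.

As $s$ varies, each module of the original network occupies each window
position $j=1,\dots,m$ exactly once. Thus
$\sum_s\|\hat y_s\|_T^2=\|y\|_T^2$. Put $z_i=|f_+^{(i)}|+|f_-^{(i)}|$. The
contribution of module $i$ to $\sum_s|\hat w_s(t)|^2$ is
\begin{align*}
&\sum_{j=1}^m\bigl|\chi_jw^{(i)}+(\chi_j-\chi_{j+1})f_+^{(i)}
+(\chi_j-\chi_{j-1})f_-^{(i)}\bigr|^2\\
&\quad=|w^{(i)}|^2+\sigma_m^2\,w^{(i)\tp}\bigl(f_+^{(i)}+f_-^{(i)}\bigr)
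+\sum_{j=1}^m\bigl|(\chi_j-\chi_{j+1})f_+^{(i)}
+(\chi_j-\chi_{j-1})f_-^{(i)}\bigr|^2\\
&\quad\le|w^{(i)}|^2+\sigma_m^2|w^{(i)}|z_i+\sigma_m^2z_i^2,
\end{align*}
by \eqref{eq:window} and the triangle inequality in $\ell^2$. We have
$|z(t)|\le b_2|y^*(t)|$, so Lemma~\ref{lem:envelope} with $E=\|y\|_T$ gives
$\|z\|_T\le\beta(\mu)\|y\|_T$. Summing over $i$ and integrating, we obtain
\[
\mu_m^2\|y\|_T^2\le\|w\|_T^2+\sigma_m^2\|w\|_T\|z\|_T+\sigma_m^2\|z\|_T^2
\le\Phi_m(\mu)^2\|y\|_T^2 .
\]
Choosing trajectories with $\mu\to\mu_\infty$ proves \eqref{eq:transfer}. The
other claims follow from the monotonicity of $\Phi_m$, from
$\Phi_m(\mu)=\mu+O(m^{-2})$ for fixed $\mu>0$ and from
$\Phi_m(0)=\beta(0)\sigma_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Write $\hat\mu=\mu_{m,\delta,J}$ and $I_j=((j-1)\delta,j\delta]$.

\emph{Step 1: sampling error.} Let $y$ be a trajectory on $[0,T]$,
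$T=J'\delta$, for activations that satisfy (H1) and measurable delays with
values in $[0,\taub_k]$. Put $x_j=y(j\delta)$, $u_j=g(x_j)$ and
$q_k^{(i)}(t)=\lfloor\tau_k^{(i)}(t)/\delta\rfloor$. Let $\theta^{(i)}_{kjq}$
be the fraction of $I_j$ on which $q_k^{(i)}=q$. This is a sample with
horizon $J'$. For $t\in I_j$, define
\begin{equation}
\label{eq:fbar}
\bar f(t)=-Dx_j+Au_j+\sum_{k=1}^2B_k\,
\col_i\bigl(u^{(i)}_{j-q_k^{(i)}(t)}\bigr).
\end{equation}
Then $v_j$ is the mean of $\dot y-\bar f$ over $I_j$.

For $t\in I_j$ we have $|x_j-y(t)|^2\le\delta\int_{I_j}|\dot y|^2$. The step
function with the values $x_j$ is therefore within $\delta\|\dot y\|_T$ of
$y$ in $L_2[0,T]$. The instants $t-\tau_k^{(i)}(t)$ and
$(j-q_k^{(i)}(t))\delta$ are less than $2\delta$ apart, and both lie in
$[t-h,\min\{t+\delta,T\}]$. The squared difference of the values of $y^{(i)}$
at these instants is thus at most $2\delta$ times the integral of
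$|\dot y^{(i)}|^2$ over that interval. After summation over $i$ and
integration over $t$, this is at most $\eta^2\|\dot y\|_T^2$. Since
$\delta\le\eta$ and $\lbar\|B_k\|\le b_k$,
\begin{equation}
\label{eq:err}
\bigl|\sqrt\delta\,|x|-\|y\|_T\bigr|\le\delta\|\dot y\|_T,\qquad
\|\bar f-f(\cdot,y)\|_T\le L\eta\|\dot y\|_T .
\end{equation}

\emph{Step 2: arbitrary horizons.} We claim that every sample on a chain with
at most $m$ modules, with any horizon $J'$, satisfies
\begin{equation}
\label{eq:horizon}
|v|\ge\Bigl(\hat\mu-\frac{1+bh}{\delta\sqrt J}\Bigr)|x| .
\end{equation}
For $J'=J$, homogeneity in $(x,u)$ gives $|v|\ge\hat\mu|x|$. The same holds
for $J'<J$, because zeros can be placed in front of the sample. For general
$J'$, extend the sample to $j\le0$ with arbitrary valid weights, so that
$v_j=0$ there. For $-J<s<J'$, keep only the entries with the indices $s+j$,
$1\le j\le\min\{J,J'-s\}$. They form a sample with horizon at most $J$, since
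every pair that occurs in \eqref{eq:sample} for it, including the pairs with
$(0,0)$, already satisfies that condition. Its residual is
$v_{s+j}+e_{s,j}$, where
\[
e_{s,j}=\mathbf 1_{\{j=1\}}\frac{x_s}{\delta}
+\sum_{k=1}^2B_k\sum_{q=j}^{H_k}\Theta_{k,s+j,q}\,u_{s+j-q}.
\]
The Cauchy--Schwarz inequality in each module bounds the squared norm of the
inner sum by $\sum_{q=j}^{H_k}|u_{s+j-q}|^2$. There are at most $H_k^2$ pairs
$1\le j\le q\le H_k$, and $|u|\le\lbar|x|$. Hence
\[
\Bigl(\sum_{s,j}|e_{s,j}|^2\Bigr)^{1/2}
\le\Bigl(\frac1\delta+b_1H_1+b_2H_2\Bigr)|x|\le\frac{1+bh}{\delta}|x| .
\]
Each index in $\{1,\dots,J'\}$ belongs to exactly $J$ of the truncated
samples. Summing their squared inequalities and using the triangle inequality
gives $\hat\mu\sqrt J|x|\le\sqrt J|v|+(1+bh)|x|/\delta$, which is
\eqref{eq:horizon}.

\emph{Step 3: upper bound.} Assume $\delta\Lambda(\mu_m)<1$, as there is
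nothing to prove otherwise. Continuing a trajectory with zero input does not
increase the ratio in \eqref{eq:mu}, so $T$ may be restricted to multiples of
$\delta$. Take a trajectory whose ratio $\mu$ is so close to $\mu_m$ that
$\delta\Lambda(\mu)<1$, and sample it as in Step~1. The vector $v_j$ is the
mean of $w+f-\bar f$ over $I_j$. By \eqref{eq:err} and
Lemma~\ref{lem:envelope},
\[
\sqrt\delta\,|v|\le\bigl(\mu+L\eta\Lambda(\mu)\bigr)\|y\|_T,\qquad
\sqrt\delta\,|x|\ge\bigl(1-\delta\Lambda(\mu)\bigr)\|y\|_T>0 .
\]
With \eqref{eq:horizon}, this gives $\hat\mu\le\Psi_{\delta,J}(\mu)$. Let
$\mu\to\mu_m$.

\emph{Step 4: lower bound.} We may assume that the left-hand side of
\eqref{eq:twosided} is positive, so that $\mu_m>0$. Take a sample with
horizon $J$ and $|x|=1$, and let $T=J\delta$. For each neuron,
\eqref{eq:sample} says that its sampled points, which include $(0,0)$, form
the graph of a function with difference quotients in $[\lmin,\lmax]$.
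Interpolating linearly and extending with slope $\lmin$ gives activations
that satisfy (H1) and $g(x_j)=u_j$.

Divide $I_j$ into consecutive intervals of the lengths
$\delta\theta^{(i)}_{kjq}$, $q=0,\dots,H_k$, and set $\tau_k^{(i)}=q\delta$
on the one with index $q$. Shared weights give common delays. Define $\bar f$
by \eqref{eq:fbar}, and define a trajectory by $\dot y=\bar f+v_j$ on $I_j$.
By \eqref{eq:residual}, $y(j\delta)=x_j$ for all $j$, so \eqref{eq:err}
applies. The input is $w=v_j+\bar f-f(\cdot,y)$ on $I_j$.

The step delays are limits almost everywhere of continuous delays with values
in $[0,\taub_k]$, which are common if the step delays are. Keep $y$ fixed
along this approximation. The corresponding inputs converge to $w$ in
$L_2[0,T]$ by dominated convergence, so $\|w\|_T\ge\mu_m\|y\|_T$. Now
Lemma~\ref{lem:envelope} with $E=\|w\|_T/\mu_m>0$ and \eqref{eq:err} give
\[
\sqrt\delta\,|v|\ge\bigl(\mu_m-L\eta\Lambda(\mu_m)\bigr)E,\qquad
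\sqrt\delta\,|x|\le\bigl(1+\delta\Lambda(\mu_m)\bigr)E .
\]
Division completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Given a certificate, evaluate \eqref{eq:sos} on the samples with $|x|=1$.
This shows $\mu_{m,\delta,J}\ge\lambda$. By Theorem~\ref{thm:transfer},
Lemma~\ref{lem:sample} and \eqref{eq:scalar},
\[
\Psi_{\delta,J}(\Phi_m(\mu_\infty))\ge\Psi_{\delta,J}(\mu_m)
\ge\mu_{m,\delta,J}\ge\lambda>\Psi_{\delta,J}(\Phi_m(1/\gamma)).
\]
Both functions are nondecreasing, so $\mu_\infty>1/\gamma$.

Conversely, let $\mu_\infty>1/\gamma$. Choose a rational $\lambda$ and then
$m$ such that $\Phi_m(1/\gamma)<\lambda<\mu_\infty\le\mu_m$. For a small
rational $\delta$, the left-hand side of \eqref{eq:twosided} exceeds
$\lambda$, and the first term of \eqref{eq:Psi} at $\Phi_m(1/\gamma)$ is
defined and smaller than $\lambda$. For large $J$, \eqref{eq:scalar} then
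holds, and $\mu_{m,\delta,J}>\lambda$. For each chain, the polynomial
$|v|^2-\lambda^2$ is thus positive on the set where all $c_l\ge0$.

We use the following theorem. Let a set be defined by finitely many
polynomial inequalities $c_l\ge0$, one of which is $R-|\zeta|^2\ge0$ with a
positive integer $R$. Then every polynomial that is positive on this set has
the form $s_0+\sum_{l\ge1}s_lc_l$, where the $s_l$ are sums of squares of
polynomials \cite{putinar}. If all the given polynomials are rational, the
$s_l$ can be taken as sums of squares of rational polynomials \cite{powers}.
The Gram matrices of the $s_l$ solve \eqref{eq:sos}, and the largest degree
needed for the $2m$ chains serves for all of them.

(b) Part (a) gives (i)$\Leftrightarrow$(ii). Theorem~\ref{thm:transfer} gives
(iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) follows from
$\mu_m\ge\mu_\infty$ and $\sigma_m\to0$. All constants below are independent
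of the member.

(ii)$\Rightarrow$(iv) with $p=2$: Let $y$ be a solution with $w=0$. Put
$\psi(t)=\min\{\max\{t,0\},1\}$ and $\tilde y=\psi y$. This is a trajectory
of the same member, with the input
$\tilde w=\dot\psi y+\psi f(\cdot,y)-f(\cdot,\tilde y)$. The input vanishes
for $t>1+h$. For $t\le1+h$, \eqref{eq:lip} and \eqref{eq:gronwall} give
\[
|\tilde w(t)|\le(1+2L)|y^*(t)|,\qquad
|y^*(t)|\le\mathrm e^{L(1+h)}|y^*(0)| .
\]
By Lemma~\ref{lem:envelope},
$\|\tilde y^*\|_T\le K(\mu_\infty)\gamma_\infty\|\tilde w\|_{1+h}$ for all
$T$, and $\tilde y^*=y^*$ for $t\ge1+h$. Hence there is $C_1>0$ such that
\[
V(s):=\int_s^\infty|y^*(t)|^2\,dt\le C_1|y^*(s)|^2
\]
for $s=0$, and for all $s\ge0$ after a shift of the time origin. Thus
$\dot V\le-V/C_1$ and $V(s)\le C_1\mathrm e^{-s/C_1}|y^*(0)|^2$. For $t\ge1$,
squaring \eqref{eq:gronwall} and integrating over $s\in[t-1,t]$ gives
$|y^*(t)|^2\le\mathrm e^{2L}V(t-1)$. Together with \eqref{eq:gronwall} on
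$[0,1]$, this proves (iv).

(iv)$\Rightarrow$(v): Choose $T_0>0$ with $C\mathrm e^{-\alpha T_0}\le1/4$.
Compare a solution with the unforced solution that has the same history at
time $s$. By (iv) and \eqref{eq:gronwall}, every solution of every member
satisfies
\begin{equation}
\label{eq:step}
|y^*(s+T_0)|_p\le\tfrac14|y^*(s)|_p+\mathrm e^{LT_0}\int_s^{s+T_0}|w|_p .
\end{equation}
Take $\nu>0$ so small that $\varepsilon=(\mathrm e^\nu-1)b_2$ satisfies
$\varepsilon T_0\mathrm e^{(2L+\varepsilon)T_0}\le1/4$. Fix a module $i$,
apply Lemma~\ref{lem:scale} with $\rho_j=\mathrm e^{-\nu\dist(i,j)}$, and
write $\rho w=\col_j(\rho_jw^{(j)})$. Neighbours satisfy
$|\rho_j-\rho_{j\pm1}|\le(\mathrm e^\nu-1)\rho_{j\pm1}$, so \eqref{eq:what}
gives $|\hat w-\rho w|_p\le\varepsilon|\hat y^*|_p$. Gronwall's inequality
then yields
\begin{equation}
\label{eq:short}
|\hat y^*(t)|_p\le\mathrm e^{(L+\varepsilon)T_0}
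\Bigl(|\hat y^*(s)|_p+\int_s^t|\rho w|_p\Bigr),\qquad s\le t\le s+T_0 .
\end{equation}
Since $\hat y$ is a solution of a member, \eqref{eq:step} applies to
$(\hat y,\hat w)$. With \eqref{eq:short} and the choice of $\nu$,
\[
|\hat y^*(s+T_0)|_p\le\tfrac12|\hat y^*(s)|_p
+\bigl(\mathrm e^{LT_0}+\tfrac14\bigr)\int_s^{s+T_0}|\rho w|_p .
\]
Iterate this over $s=0,T_0,2T_0,\dots$ and use \eqref{eq:short} on the last
incomplete interval. With $\alpha'=(\log2)/T_0$ and some $C'$,
\[
y_i^*(t)\le|\hat y^*(t)|_p\le C'\Bigl(\mathrm e^{-\alpha't}|\hat y^*(0)|_p
+\int_0^t\mathrm e^{-\alpha'(t-s)}|\rho w(s)|_p\,ds\Bigr).
\]
Since $|\cdot|_p\le|\cdot|_1$, this gives \eqref{eq:kernel}.

Finally, assume (v). The matrix with the entries
$\mathrm e^{-\nu\dist(i,j)}$ has row and column sums of at most
$\sum_{j\in\Z}\mathrm e^{-\nu|j|}=\coth(\nu/2)$. Its norm on every $\ell^p$
obeys the same bound. This gives (iv) for every $p$, and Young's convolution
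inequality gives the stated gains. The case $p=p'=2$ is (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In both cases $B_2=W\otimes I_d$ with an entrywise nonnegative matrix $W$.
Suppose that $\spr(W)<1$. The system $\dot x=-x+u$ has gain one, so
$\|y^{(i)}\|_T\le\sum_jW_{ij}\|y^{(j)}\|_T+\|w^{(i)}\|_T$. Since $(I-W)^{-1}$
is entrywise nonnegative, every member on the network has gain at most
$\|(I-W)^{-1}\|$. The linear member $g(y)=y$ is stable and attains this value
at frequency zero.

(a) Here $W$ is $\kappa$ times the adjacency matrix, whose largest eigenvalue
is $2\cos(\pi/(N+1))$ for a chain and $2$ for a ring. Hence
$\mu_\infty=1-2\kappa$ and $\mu_m=\mu_\infty+\kappa\sigma_m^2$, so that
$\mu_m^2-\mu_\infty^2\ge2\kappa\sigma_m^2(1-2\kappa)$. On the other hand,
$\beta\equiv2\kappa$ gives
$\Phi_m(\mu_\infty)^2-\mu_\infty^2=2\kappa\sigma_m^2$.

(b) On a chain, $W$ is the nilpotent shift, and the singular values of $I-W$
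are $2\sin((2j-1)\pi/(4N+2))$, $j=1,\dots,N$. This gives the value of
$\mu_m$, which tends to zero. Finally, $\beta\equiv1$ and
$\sigma_m/2\le2\sin(\pi/(4m+4))<\mu_m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
(a) Either LMI would make $Q(\cdot,0)$ negative definite on the ring with
four modules, with tiled variables. Set all twelve blocks of $\xi$ equal to
$y=\col(x,\pm x,x,\pm x)$, where $0\ne x\in\R^2$. Then $\varphi_k=0$, the
terms with $S_k$ cancel, and the sector terms are nonnegative. Let $Z$ be the
sum of the two type blocks of the symmetric matrix $P+\Pi$. For both signs,
\[
0>Q(\xi,0)\ge4x^{\tp}ZA_\pm x,\qquad
A_\pm=\begin{bmatrix}-1&\Omega\\-\Omega\pm2\kappa&-1\end{bmatrix}.
\]
We exclude this by the product test of Shorten and Narendra \cite{shorten}.
For $\kappa\ge1$, the matrix
\[
A_+A_-=\begin{bmatrix}1-\Omega^2-2\kappa\Omega&-2\Omega\\
2\Omega&1-\Omega^2+2\kappa\Omega\end{bmatrix}
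\]
has the real eigenvalue $-c=1-\Omega^2-2\Omega\sqrt{\kappa^2-1}<0$. Let $x$
be a real eigenvector for it, and put $x'=A_-x\ne0$. Then $x^{\tp}Zx'<0$, so
$x'^{\tp}ZA_+x'=-c\,x'^{\tp}Zx>0$, a contradiction.

(b) First let $\taub_1=\taub_2=0$, and fix $\kappa\in[0,\Omega/4]$ and an
open chain with adjacency matrix $\mathcal A$. The matrix
$U=I-(\kappa/\Omega)\mathcal A$ satisfies
$\frac12I\preceq U\preceq\frac32I$. List the first states of all modules
before the second states. Then
\[
M:=A+B_2=\Omega\begin{bmatrix}0&I\\-U&0\end{bmatrix}.
\]
Choose $P=5\diag(U,I)$ and $T_0=90\Omega^2I$, and set the other variables to
zero for the moment. The matrix $PM$ is skew-symmetric, and
$\|PM\|\le15\Omega/2$. Consider the subspace on which all nine state vectors
equal $y$ and all three activation vectors equal $y+e$. There
\[
Q=-2y^{\tp}Py+2y^{\tp}Pw+2y^{\tp}PMe+\tfrac58|y|^2-90\Omega^2|e|^2 .
\]
We have $2y^{\tp}PMe\le15\Omega|y||e|\le\frac58|y|^2+90\Omega^2|e|^2$ and
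\[
-2y^{\tp}Py+2y^{\tp}Pw\le-y^{\tp}Py+w^{\tp}Pw
\le-\tfrac52|y|^2+\tfrac{15}2|w|^2 .
\]
Therefore $Q+|y|^2-9|w|^2\le-\frac14|y|^2-\frac32|w|^2$. For $y=w=0$, the
left-hand side equals $-90\Omega^2|e|^2$. It is thus negative definite on the
subspace.

We now use Finsler's lemma twice: a quadratic form that is negative definite
on the kernel of a positive semidefinite form becomes negative definite when
a large multiple of the latter is subtracted. On the larger subspace
$\varphi_1=\varphi_2=0$, which is where the nine state vectors coincide, the
choice $T_{01}=T_{02}=c_1I$ adds $-c_1(|g_0-g_1|^2+|g_0-g_2|^2)$. For large
$c_1$, the form is negative definite there. Next, $R_1=R_2=c_2I$ adds only
$-\sum_k\varphi_k^{\tp}\Rc_k\varphi_k$, because the delay bounds are zero.
For large $c_2$, we obtain \eqref{eq:lkf} with $\gamma_0=3$ and admissible
variables.

Choose $m$ such that $3\Phi_m(1/4)<1$ for $\kappa=\Omega/4$ and $h=1$. The
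inequality then holds for all smaller $\kappa$ and $h$. For fixed variables,
the strict inequalities \eqref{eq:lkf} on the finitely many chains with at
most $m$ modules persist in a neighbourhood of
$(\kappa,\taub_1,\taub_2)=(\kappa,0,0)$. Compactness of $[0,\Omega/4]$ gives
a common $h_0\in(0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
(a) Choose $\alpha>0$ so small that
\[
\mathrm e^{\alpha h}\lbar\,(\abs A+\abs B_1+\abs B_2)\,z+\alpha z<Dz
\]
on the ring with four modules. Every module of that ring has both neighbours,
so the inequality holds on every network in $\Nc$. Let $w=0$, and suppose
that all scalar components satisfy $|y_l|<cz_l$ on $[-h,0]$. At a first time
$t$ with $|y_l(t)|=cz_l\mathrm e^{-\alpha t}$ for some $l$, equation
\eqref{eq:model} would give
$\frac{d}{dt}|y_l(t)|<-\alpha cz_l\mathrm e^{-\alpha t}$. This is impossible
at a first contact from below. Hence Theorem~\ref{thm:main}(b)(iv) holds with
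$p=\infty$, and (i) follows.

(b) A negative definite real form stays negative definite when it is extended
to a Hermitian form. Let $B_2x=\lambda x$ with $x\ne0$ and
$|\lambda|=\spr(B_2)$, and let $\ell\in\{\lmin,\lmax\}$ satisfy
$|\ell|=\lbar$. Take $y_2=x$, $g_2=\ell x$ and $\omega_2=\bar\omega_2=x/2$,
and set the other blocks of $\xi$ to zero. Then $v=\ell\lambda x$,
$\varphi_1=0$ and $\varphi_2=\col(-x,0,x,0)$. In \eqref{eq:Q}, the first
term, the terms with $S_k$ and all sector terms vanish. From $\Rc_2\succeq0$
we get $\Rc_2\preceq2\diag(\hat R_2,\hat R_2)$. Therefore
\[
Q(\xi,0)\ge\bigl(\taub_2^2\lbar^2|\lambda|^2-4\bigr)\,
\bar x^{\tp}R_2x\ge0,
\]
where $\bar x$ is the complex conjugate of $x$.
\end{proof}

\end{document}
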